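\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\VPM}{\operatorname{VPM}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bO}{\overline{\Omega}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\title{Faces determine the volume growth of tame Hilbert geometries:\\
Application to the extended Gaussian family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degenerate members of the extended Gaussian family fill the faces of a matrix bicone, and these faces move in continuous families.
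We show that such families determine the size of a Hilbert geometry.
Consider any bounded convex domain that is semialgebraic or, more generally, definable in an o-minimal structure.
Let $m$ be the dimension of its set of faces, and let $\ell$ be the number of members of a longest chain of generic faces.
We prove that the Hilbert ball of radius $R$ has volume of exact order $R^{\ell-1}e^{mR}$.
In particular, the volume entropy exists and equals the integer $m$.
The $n\times n$ bicone has entropy $\lfloor n^2/3\rfloor$, and we deduce the covering numbers of the regularized extended Gaussian family.
We also discuss other matrix domains and approximation by polytopes.
\end{abstract}

\noindent\textbf{Keywords}: Hilbert geometry; volume entropy; families of faces; semialgebraic convex sets; bicone; extended Gaussian distributions.

\section{Introduction}

We start in \S\ref{sec:gauss} from a counting question about extended Gaussians.
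It is an instance of the volume growth problem for Hilbert geometries, which is reviewed in \S\ref{sec:growth}.
Our results and the plan of the paper are given in \S\ref{sec:contrib}.

\subsection{The size of the extended Gaussian family}\label{sec:gauss}

James~\cite{James} parameterized centered Gaussians by $X=\Sigma(I+\Sigma)^{-1}$, where $\Sigma$ is the covariance matrix.
This parameter ranges over the bicone of real symmetric $n\times n$ matrices
\[
\VPM(n)=\{X : 0\prec X\prec I\},
\]
called the variance-precision manifold.
Its closure parameterizes the extended Gaussians: the variance vanishes on $\ker X$ and the precision vanishes on $\ker(I-X)$.
Each pair of such subspaces labels a face of the bicone.

Karwowski and Nielsen~\cite{KN1} computed the Hilbert distance of $\VPM(n)$ and its isometries, and later its Finsler structure~\cite{KN2}.
To bring the degenerate Gaussians to finite distance, they proposed the Hilbert distance $d_{H,\eps}$ of the larger domain $\{-\eps I\prec X\prec(1+\eps)I\}$.
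They left this regularization and the facial structure for further study.

How many extended Gaussians can $d_{H,\eps}$ tell apart?
For this distance the closed family is a metric ball, whose radius tends to infinity as $\eps\to0$.
So the question asks for the volume growth of the bicone, and we shall see that the faces provide the answer.

\subsection{Volume growth in Hilbert geometry}\label{sec:growth}

Let $\Omega\subset\bbR^d$ be an open bounded convex domain.
As in~\cite{KN1}, the Hilbert distance $d_H$ is the logarithm of the cross-ratio.
The literature on volume uses $d_H/2$, so we set
\[
B(p,R)=\{x\in\Omega : d_H(p,x)\le 2R\}.
\]
Let $\Vol$ be the Busemann or the Holmes--Thompson volume.
The volume entropy is the limit of $R^{-1}\log\Vol B(p,R)$, when it exists.

The two extreme cases are well understood.
For polytopes the volume has order $R^d$~\cite{Vas,VW}.
For smooth positively curved domains the entropy is $d-1$~\cite{CVero}, and Berck, Bernig and Vernicos~\cite{BBV} extended this to $C^{1,1}$ boundaries.
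No domain has larger entropy, by results of Tholozan~\cite{Tho} and of Vernicos and Walsh~\cite{VW}.
Between the extremes, the entropy may be a non-integer~\cite{BBV}, the limit may fail to exist, and the growth may be intermediate~\cite{Vapp}.

The results closest to ours are the following.
In the plane, the entropy is bounded above in terms of the Minkowski dimension of the set of extreme points~\cite{BBV}.
In every dimension, it is twice the exponent governing the number of flags of best approximating polytopes~\cite{VW}; see~\cite{Vapp} for $d\le3$.
The latter theorem equates two asymptotic invariants without evaluating them.
To our knowledge, no general formula was available for semialgebraic domains, or even for spectrahedra, and their entropy was not known to be an integer.
Families of faces of such sets were studied by Plaumann, Sinn and Wesner~\cite{PSW} through projective duality.

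\subsection{Contributions and paper outline}\label{sec:contrib}

We determine the volume growth of every tame (for instance, semialgebraic) convex domain:
\begin{equation}\label{eq:main}
\Vol B(p,R)\asymp R^{\ell-1}e^{mR}\qquad(R\ge1).
\end{equation}
The integers $m$ and $\ell$ are read from the set of faces, and are defined in Section~\ref{sec:prelim}.
The proof has three parts:
\begin{itemize}
\item in any Hilbert geometry, every point is reached up to bounded error by at most $d+1$ moves towards a chain of faces (Theorem~\ref{thm:decomp}), which yields the upper bound in Section~\ref{sec:upper};
\item nested generic faces have no degenerate contact (Proposition~\ref{prop:clean} in Section~\ref{sec:local});
\item as a result, chains of generic faces produce enough separated points to match the upper bound, which gives~\eqref{eq:main} (Theorem~\ref{thm:main} in Section~\ref{sec:lower}).
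\end{itemize}
Section~\ref{sec:bicone} answers the question of \S\ref{sec:gauss}, and Section~\ref{sec:disc} discusses further consequences.

We write $f\lesssim g$ if $f\le cg$ for a constant $c$, and $f\asymp g$ if also $g\lesssim f$.
Constants may depend on $\Omega$, but never on the radius.

\section{Cones, tame sets and faces}\label{sec:prelim}

\subsection{Cone order and Hilbert distance}

Identify $\Omega$ with $\Omega\times\{1\}\subset V=\bbR^{d+1}$.
Let $K$ be the closed cone generated by $\bO$, and let $K^*\subset V^*$ be the cone of linear forms that are nonnegative on $K$.
Write $v\preceq w$ if $w-v\in K$, and $v\approx_\lambda w$ if $v\preceq\lambda w$ and $w\preceq\lambda v$.
Birkhoff's formula (see~\cite[\S2]{KN1}) extends $d_H$ to the interior of $K$:
\[
d_H(v,w)=\log\big(M(v,w)M(w,v)\big),\qquad M(v,w)=\min\{\lambda : v\preceq\lambda w\}.
\]
Thus $d_H(v,w)\le2\log\lambda$ if and only if $v\approx_\lambda cw$ for some $c>0$.

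\begin{proposition}[Bounded local geometry, \cite{Ben,CVern}]\label{prop:bdd}
For fixed $d$ and $\rho>0$, the volumes of all balls of radius $\rho$ in all $d$-dimensional Hilbert geometries lie between two positive constants.
\end{proposition}

\begin{lemma}[Glaeser's inequality, \cite{Gla}]\label{lem:gla}
If $g\ge0$ on $\bbR^a$ has an $L$-Lipschitz gradient, then $|\nabla g|^2\le2Lg$.
If $g\ge0$ is $C^2$ on an open set, then $|\nabla g|^2\lesssim g$ on each compact subset.
\end{lemma}
\begin{proof}
Taylor's formula gives $0\le g(x-\nabla g(x)/L)\le g(x)-|\nabla g(x)|^2/(2L)$.
In the second case this holds for $L$ large enough.
\end{proof}

\subsection{Tame sets}

Fix an o-minimal expansion of the real field, and call a set or a map \emph{tame} if it is definable in it.
The reader may take ``tame'' to mean ``semialgebraic''; other choices allow $\exp$ and $\log$.
We use the following standard facts~\cite{vdD,vdDM}.
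\begin{itemize}
\item Sets defined from tame sets by first-order formulas are tame, and a tame family of nonempty sets has a tame selection.
\item A tame set is a finite disjoint union of $C^3$ cells, on which a given tame map is $C^3$.
\item Tame maps do not increase dimension. If all nonempty fibers have dimension $g$, the dimension of the source is $g$ plus that of the image.
\item For tame $X\neq\emptyset$ we have $\dim(\overline X\setminus X)<\dim X$, where $\dim\emptyset=-\infty$.
\item The critical values of a tame $C^1$ map into an $m$-manifold have dimension less than $m$.
\end{itemize}
Call $f:X\to Y$ a \emph{local $m$-diffeomorphism at $x$} if $X$ and $Y$ are $m$-dimensional $C^3$ submanifolds near $x$ and $f(x)$, and $f$ is a $C^3$ diffeomorphism between neighborhoods of these points.
This is a first-order condition, and the facts above imply:
\begin{itemize}
\item[(D)] An injective tame map into a tame set of dimension at most $m$ is a local $m$-diffeomorphism outside a tame set of dimension less than $m$.
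\end{itemize}

\begin{theorem}[{Yomdin--Gromov parameterization, \cite[\S5]{PW}}]\label{thm:YG}
For every tame family $(X_q)$ of subsets of a fixed bounded set, there is a constant $J$ with the following property.
Each $X_q$ is the union of the images of at most $J$ maps of class $C^2$ defined on $(0,1)^{\dim X_q}$, whose partial derivatives of order at most two are bounded by $J$.
\end{theorem}

\subsection{The two face invariants}

A \emph{face} of $K$ is a convex subcone $G$ such that $0\preceq v\preceq w\in G$ implies $v\in G$.
We write $\spn G$ for its linear span and $\ri G$ for its relative interior; then $G=K\cap\spn G$.
Every $z\in K$ lies in the relative interior of exactly one face $G[z]$.
The dual face of $G$ is $G^\diamond=K^*\cap G^\perp$.

Let $\calF$ be the set of faces other than $K$, exposed or not.
It includes $\{0\}$, which corresponds to the empty face of $\bO$.
We identify $G$ with the orthogonal projector onto $\spn G$.
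If $\Omega$ is tame, then $\calF$ is a tame set.

\begin{definition}[Face dimension and generic chain length]\label{def:ml}
Let $\Omega$ be tame, and put $m=\dim\calF$.
A tame subset $\calN\subset\calF$ is \emph{negligible} if $\dim\calN<m$.
Let $\ell$ be the largest integer such that, for every negligible $\calN$, the set $\calF\setminus\calN$ contains a chain $G_1\subsetneq\dots\subsetneq G_\ell$.
\end{definition}

\begin{example}
Polytopes are exactly the domains with $m=0$, and they have $\ell=d+1$.
For $d\ge2$, a ball has $m=d-1$ and $\ell=1$.
The bicone $\VPM(2)\subset\bbR^3$ has a circle of extreme points, each lying on two edges, and these edges form two more circles.
Hence $m=1$ and $\ell=2$.
\end{example}

\section{Facial decomposition of Hilbert balls}\label{sec:upper}

\subsection{Moves towards faces}

In this subsection $\Omega$ is arbitrary.
The shorted operator~\cite{AT} is the largest positive semi-definite matrix below a given one whose range lies in a given subspace.
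An approximate version exists in every cone.

\begin{definition}[Short]
Let $q$ be interior to $K$ and let $G\in\calF$.
A point $z\in G$ is a \emph{$\lambda$-short of $q$ to $G$} if $z\preceq\lambda q$, and every $w\in G$ with $w\preceq q$ satisfies $w\preceq\lambda z$.
\end{definition}

A $(d+1)$-short always exists.
Indeed, in the compact set $\{w\in G:w\preceq q\}$ choose a basis $z_1,\dots,z_k$ of $\spn G$ of largest absolute determinant.
By Cramer's rule every $w$ in this set has coordinates at most $1$, so $w\preceq z_1+\dots+z_k\preceq kq$.
We fix a choice $S(G,q)$ of $(d+1)$-short, and take $S$ tame when $\Omega$ is tame.

\begin{definition}[Move]
The move of length $r$ from $q$ towards $G$ is $\Phi_{G,r}(q)=S(G,q)+2^{-r}q$.
\end{definition}

\begin{lemma}[Stability of moves]\label{lem:stab}
If $z$ is a $\lambda$-short of $q$ to $G$, with $\lambda\geq1$, and $d_H(q,q')\le2\log\mu$, then for every $r$,
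\[
d_H\big(z+2^{-r}q,\ \Phi_{G,r}(q')\big)\le2\log\big((d+1)\lambda\mu\big).
\]
\end{lemma}
\begin{proof}
Choose $c$ with $q\approx_\mu cq'$.
Then $z'=cS(G,q')$ is a $(d+1)$-short of $cq'$.
From $z\preceq\lambda\mu cq'$ and $z'\preceq(d+1)\mu q$ we get $z\approx_{(d+1)\lambda\mu}z'$.
Add $2^{-r}q\approx_\mu2^{-r}cq'$.
\end{proof}

The next result is a coarse spectral decomposition, valid in all convex cones.

\begin{theorem}[Facial decomposition]\label{thm:decomp}
Let $d_H(p,x)\le r\log2$, with $r\ge1$ an integer.
There are a chain $G_1\subsetneq\dots\subsetneq G_j$ in $\calF$ and positive integers $r_1+\dots+r_j=r$ such that
\[
d_H\big(x,\ \Phi_{G_j,r_j}\circ\dots\circ\Phi_{G_1,r_1}(p)\big)\le c_d,
\]
where $c_d$ depends only on $d$.
\end{theorem}
\begin{proof}
Rescale $x$ so that $y=x-2^{-r}p$ lies in $\partial K$.
Then $y\preceq x\preceq p$.
Put $p_k=y+2^{-k}p$, so that $p_0\approx_2p$ and $p_r=x$.

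We construct $z_r,z_{r-1},\dots,z_1$ in this order, starting from $z=y$.
At stage $k$, if $z$ is a $4$-short of $z+2^{1-k}p$ to $G[z]$, set $z_k=z$ and pass to stage $k-1$.
Otherwise some $w\in G[z]$ satisfies $w\preceq z+2^{1-k}p$ and $w\not\preceq4z$.
The largest $a$ with $aw\preceq z$ is then less than $1/4$, and $z'=z-aw$ lies in the relative boundary of $G[z]$.
For $t\ge2^{-k}$ we have $aw\preceq(z+tp)/2$, hence $z'+tp\approx_2z+tp$.
Replace $z$ by $z'$ and repeat stage $k$.

Each replacement lowers $\dim G[z]$, so there are at most $d$ of them in total. Therefore
\begin{equation}\label{eq:track}
z_k+tp\approx_{2^d}y+tp\qquad(t\ge2^{-k}).
\end{equation}
Choose $0=k_0<\dots<k_j=r$ so that the intervals $(k_{i-1},k_i]$ are the maximal runs on which $z_k$ is constant.
Call its value on the $i$-th run $y_i$, and put $G_i=G[y_i]$ and $r_i=k_i-k_{i-1}$.
The faces $G_i$ increase strictly.

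By construction, $y_i$ is a $4$-short of $q=y_i+2^{-k_{i-1}}p$ to $G_i$.
By~\eqref{eq:track},
\[
q\approx_{2^d}p_{k_{i-1}},\qquad
y_i+2^{-r_i}q=(1+2^{-r_i})y_i+2^{-k_i}p\approx_{2^{d+1}}p_{k_i}.
\]
So Lemma~\ref{lem:stab} shows that $\Phi_{G_i,r_i}$ sends points within distance $\rho$ of $p_{k_{i-1}}$ to points within distance $\rho+c$ of $p_{k_i}$, with $c$ depending only on $d$.
Apply this $j\le d+1$ times.
\end{proof}

\subsection{Counting the moves}

From now on $\Omega$ is tame.

\begin{lemma}\label{lem:count}
Let $\mathcal G\subset\calF$ be tame, of dimension at most $a$.
Then $\{\Phi_{G,r}(q):G\in\mathcal G\}$ is covered by $\lesssim2^{ar/2}$ sets of $d_H$-diameter at most $2\log4$, uniformly in $q$ and $r\ge0$.
\end{lemma}
\begin{proof}
Consider the norm $\|h\|_q=\min\{\lambda:-\lambda q\preceq h\preceq\lambda q\}$.
By John's theorem and tame selection, there are linear coordinates, depending tamely on $q$, in which it is within a factor $\sqrt{d+1}$ of the Euclidean norm.
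In these coordinates the sets $X_q=\{S(G,q):G\in\mathcal G\}$ form a bounded tame family.
By Theorem~\ref{thm:YG}, $X_q$ is covered by boundedly many maps $\theta:(0,1)^b\to K$, with $b\le a$, whose derivatives up to order two are bounded in $\|\cdot\|_q$.

Extend $\theta$ to the closed cube and put $\vartheta(v)=\theta(\sin^2v_1,\dots,\sin^2v_b)$ for $v\in\bbR^b$.
Let $\phi\in K^*$ with $\phi(q)=1$, so that $|\phi(h)|\le\|h\|_q$.
The function $g=\phi\circ\vartheta$ is nonnegative and has an $L$-Lipschitz gradient, with $L$ independent of $q$ and $\phi$.
Put $t=2^{-r}$.
By Lemma~\ref{lem:gla}, $\sqrt{g+t}$ is $\sqrt{L/2}$-Lipschitz.
Hence $|v-v'|\le\sqrt{2t/L}$ implies $g(v)+t\le4(g(v')+t)$.
As $\phi$ is arbitrary, this gives $\vartheta(v)+tq\approx_4\vartheta(v')+tq$.
Finally, cut $[0,\pi/2]^b$ into $\lesssim t^{-b/2}$ cubes of diameter at most $\sqrt{2t/L}$.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
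We have $\Vol B(p,R)\lesssim R^{\ell-1}e^{mR}$, uniformly in $p\in\Omega$ and $R\ge1$.
\end{proposition}
\begin{proof}
Choose a negligible $\calN$ such that every chain has at most $\ell$ members outside $\calN$, and apply Theorem~\ref{thm:decomp} with $r=\lceil2R/\log2\rceil$.
Fix $j$, the lengths $r_i$, and the set $I=\{i:G_i\in\calN\}$.
Using Lemmas~\ref{lem:count} and~\ref{lem:stab} once for each move, we cover the corresponding points $x$ by
\[
\lesssim\prod_{i\notin I}2^{mr_i/2}\prod_{i\in I}2^{(m-1)r_i/2}=2^{mr/2}\prod_{i\in I}2^{-r_i/2}
\]
balls whose radius depends only on $d$.
Once the $r_i$ with $i\in I$ are given, at most $\ell$ lengths remain and their sum is prescribed, so there are at most $r^{\ell-1}$ choices for them.
The sum of $\prod_{i\in I}2^{-r_i/2}$ over $(r_i)_{i\in I}$ is bounded, and there are finitely many pairs $(j,I)$.
Proposition~\ref{prop:bdd} concludes.
\end{proof}

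\section{Local geometry of generic faces}\label{sec:local}

In this section we assume $m\ge1$.
Directional derivatives $\partial_\tau$ are taken at the origin of the relevant chart.

\subsection{Regular faces}

A linear subspace $A$ is \emph{transversal} to $G\in\calF$ if $A+\spn G=V$ and $A\cap\spn G=\bbR y$ for some $y\in\bO\cap\ri G$.
Then $\dim A\ge2$, and $y$ belongs to the set $E_A$ of extreme points of $\bO\cap A$.

\begin{definition}[Regular face]
A face $G$ is \emph{regular} if, for some transversal $A$,
\begin{itemize}
\item[(a)] $y$ is a farthest point of $\bO\cap A$ from some point of $V$, for the Euclidean norm;
\item[(b)] the map $E_A\to\calF$, $e\mapsto G[e]$, is a local $m$-diffeomorphism at $y$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reg}
The faces that are not regular form a negligible set.
\end{lemma}
\begin{proof}
Fix a subspace $A$ meeting $\bO$, with $\dim A\geq 2$.
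The map $e\mapsto G[e]$ is injective on $E_A$, because a segment joining two points of $\ri G\cap\bO\cap A$ extends within this set.
So $\dim E_A\le m$, and by (D) condition (b) fails only on a set of dimension less than $m$.

For (a) we use the classical argument behind Straszewicz's theorem~\cite{Str}.
Let $X\subset E_A$ be the set of farthest points.
For any vector $v$, the farthest points from $-\lambda v$ accumulate, as $\lambda\to\infty$, at maximizers of $x\mapsto v\cdot x$.
Hence $\bO\cap A$ is the convex hull of $\overline X$, and $E_A\subset\overline X$.
It follows that $\dim(E_A\setminus X)<m$.

Now consider faces of a fixed dimension $k\ge1$, and let $g$ be the dimension of the Grassmannian of $(d+2-k)$-dimensional subspaces.
By the above, the transversal pairs $(G,A)$ violating (a) or (b) form a set of dimension less than $m+g$.
The subspaces transversal to a given $G$ form a nonempty open set.
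So the fiber over each non-regular $G$ has dimension $g$, and the lemma follows.
\end{proof}

For a regular face $G$, let $u\mapsto y(u)$, with $u$ near $0\in\bbR^m$, be a $C^3$ chart of $E_A$ with $y(0)=y$.
Then $G(u)=G[y(u)]$ is a chart of $\calF$.

\begin{lemma}[Local model]\label{lem:model}
Let $G$ be regular, let $\phi\in\ri G^\diamond$, and let $F\supseteq G$ be a face, possibly $K$.
\begin{itemize}
\item[(i)] $F\subset(F\cap A)+\spn G$.
\item[(ii)] $\phi(x)\gtrsim|x-y|^2$ on $\bO\cap A$, and $K\cap\ker\phi=G$.
\item[(iii)] Suppose that $Z=\{u:G(u)\subset F\}$ is a $C^2$ submanifold near $0$.
If $\chi\in V^*$ vanishes on $G$ and on $\partial_\tau y$ for all $\tau\in T_0Z$, then $\chi+\Lambda\phi\ge0$ on $F$ for large $\Lambda$.
\item[(iv)] $\spn{G^\diamond}^\perp=\spn G\oplus\{\partial_\tau y:\tau\in\bbR^m\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $z\in F$ as $a+l$ with $a\in A$ and $l\in\spn G$.
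For large $t$ we have $ty-l\in G$, so $a+ty=z+(ty-l)\in F\cap A$.

(ii) If $y$ is farthest from $o$, then $2(y-o)\cdot(y-x)\ge|x-y|^2$ on $\bO\cap A$.
The left side is the restriction of a linear form $\psi$ on $A$ with $\psi(y)=0$.
Extend $\psi$ to $V$ by making it vanish on $\spn G$.
By (i), $\psi\ge0$ on $K$, with equality only on $G$.
Since $\phi\in\ri G^\diamond$, we have $\phi-c\psi\in G^\diamond$ for some $c>0$.

(iii) The cone $F\cap A$ is generated by $E_A\cap F$.
On this set $|\chi(e)|\lesssim|e-y|^2$.
Near $y$ this holds because $e=y(u)$ with $u\in Z$, and $\chi\circ y|_Z$ vanishes at $0$ together with its differential.
Away from $y$ it is trivial.
By (ii), $\chi+\Lambda\phi\ge0$ on $F\cap A$ for large $\Lambda$, and by (i) also on $F$.

(iv) A form $\psi\in G^\diamond$ kills $\partial_\tau y$, since $\psi(y(u))$ is minimal at $u=0$.
Conversely, by (iii) with $F=K$, a form $\chi$ that kills $G$ and all $\partial_\tau y$ equals $(\chi+\Lambda\phi)-\Lambda\phi\in\spn{G^\diamond}$.
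The sum is direct because $\partial_\tau y$ lies in $A$ and has last coordinate $0$.
\end{proof}

Part (iv) is an analogue of the dimension formula for patches in~\cite[Theorem 2.15]{PSW}.

By (ii), regular faces satisfy $G^{\diamond\diamond}=G$, so $G\mapsto G^\diamond$ is injective on them.
Hence the set of faces of $K^*$ has dimension at least $m$, and by symmetry exactly $m$.
Fix a compact base of $K^*$.
Call $G$ \emph{biregular} if $G$ and $G^\diamond$ are regular and $G\mapsto G^\diamond$ is a local $m$-diffeomorphism at $G$.
By Lemma~\ref{lem:reg} and (D), all faces outside a negligible set are biregular.
Near a biregular face we have $C^3$ maps
\[
y(u)\in\ri G(u),\qquad\phi(u)\in\ri G(u)^\diamond,
\]
which parameterize the extreme points of a section of $K$ and of a section of $K^*$.
Lemma~\ref{lem:model} applies on both sides, with the roles of $y$ and $\phi$ exchanged.

\subsection{Contact between nested faces}

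Let $G\subset F$, and consider a hyperplane exposing $F$.
When $G$ moves out of $F$, it might a priori leave this hyperplane only to order four or more.
We show that this does not happen for generic faces.

\begin{proposition}[Clean contact]\label{prop:clean}
Let $G\subsetneq F$ be biregular, with maps $y(u)\in\ri G(u)$ and $\phi(v)\in\ri F(v)^\diamond$ as above.
Suppose that $Z=\{u:G(u)\subset F\}$ is a $C^2$ submanifold near $0$.
Then the Hessian at $0$ of $u\mapsto\phi(0)(y(u))$ has kernel exactly $T_0Z$.
\end{proposition}
\begin{proof}
The function $D(v,u)=\phi(v)(y(u))$ is nonnegative and vanishes on $\{0\}\times Z$.
So its Hessian at the origin is positive semi-definite, and the kernel in question contains $T_0Z$.
Let $\tau$ be any vector of this kernel, and write $y=y(0)$ and $w=\partial_\tau y$.
Note that every element of $K^*$ vanishing at $y$ kills $w$.

\emph{Step 1: $w\in\spn F$.}
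The vector $(0,\tau)$ lies in the kernel of the full Hessian of $D$, so $\partial_\sigma\phi(w)=0$ for all $\sigma$.
The elements of $F^\diamond$ also kill $w$.
By Lemma~\ref{lem:model}(iv) for $F^\diamond$, these forms span $\spn F^\perp$.

\emph{Step 2: the cone $F^*$ of linear forms on $\spn F$ that are nonnegative on $F$ is generated by the restrictions of the elements of $K^*$ and of the forms $\partial_\sigma^2\phi$.}
Since $F=K\cap\spn F$, the restrictions of elements of $K^*$ are dense in $F^*$.
By Lemma~\ref{lem:model}(i) for $F^\diamond$, they are generated by the restrictions of the extreme points $e\ne\phi(0)$ of the dual section.
Fix $z\in\ri F$.
By Lemma~\ref{lem:model}(ii), $e(z)\gtrsim|e-\phi(0)|^2$.
So the compact base $\{\psi\in F^*:\psi(z)=1\}$ is the convex hull of the limits of sequences $e_k|_{\spn F}/e_k(z)$.

We may assume that $e_k$ converges.
If its limit is not $\phi(0)$, we obtain the restriction of an element of $K^*$.
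Otherwise, by regularity, $e_k=\phi(v_k)$ with $v_k\to0$, and we may assume $v_k/|v_k|\to\sigma$.
Since $\phi(0)$ and the first derivatives of $\phi$ vanish on $\spn F$, the limit is $\partial_\sigma^2\phi|_{\spn F}/\partial^2_\sigma\phi(z)$, and the denominator is positive.

\emph{Step 3: every $\psi\in F^*$ with $\psi(y)=0$ kills $w$.}
Such a $\psi$ is a sum of generators from Step 2, each vanishing at $y$.
Those coming from $K^*$ kill $w$.
If $\partial^2_\sigma\phi(y)=0$, the Hessian of $D$ vanishes on the span of $(\sigma,0)$ and $(0,\tau)$.
As $D\ge0$, the cubic Taylor term of $D$ vanishes there too.
In particular $\partial_\sigma^2\phi(w)=\partial^2_\sigma\partial_\tau D=0$.

\emph{Step 4.}
Suppose $\tau\notin T_0Z$.
By the direct sum in Lemma~\ref{lem:model}(iv), there is a form $\chi$ as in Lemma~\ref{lem:model}(iii) with $\chi(w)=1$.
For $\phi_G\in\ri G^\diamond$ and large $\Lambda$, the form $\chi+\Lambda\phi_G$ is nonnegative on $F$, vanishes at $y$, and equals $1$ at $w$.
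This contradicts Step 3.
\end{proof}

\section{Characterisation of the volume growth}\label{sec:lower}

We keep the assumption $m\ge1$ until Theorem~\ref{thm:main}.

\subsection{A manifold of chains}

\begin{lemma}\label{lem:chain}
There is a chain $G_1\subsetneq\dots\subsetneq G_\ell$ of biregular faces with the following property.
Near each pair $(G_k,G_{k+1})$, the set $P=\{(G,F)\in\calF^2:G\subsetneq F\}$ is a $C^3$ manifold whose two projections to $\calF$ are submersions.
\end{lemma}
\begin{proof}
Let $\calM$ be an open set of biregular faces with negligible complement.
Partition $P\cap\calM^2$ into $C^3$ cells.
Remove from $\calM$ the closure of the critical values of both projections on all cells, which is negligible.
Now $P\cap\calM^2$ is a finite union of manifolds on which both projections are submersions.
In particular, both projections are open maps.
The points near which $P\cap\calM^2$ coincides with one of these manifolds form a dense open subset $P^\circ$.

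By the definition of $\ell$, the set $\calM$ contains a chain with $\ell$ members.
Replace one consecutive pair by a nearby pair in $P^\circ$.
As the projections are open, the other members can be adjusted slightly to restore a chain, and pairs already in $P^\circ$ stay there.
Do this for each pair in turn.
\end{proof}

Fix such a chain, and let $m+a_k$ be the dimension of $P$ at $(G_k,G_{k+1})$.
The nearby chains form a fiber product of submersions, hence a $C^3$ manifold of dimension $m+\sum_{k<\ell}a_k$.
Let $s$ be a local coordinate on it, centered at our chain, with values in a vector space $T$.
Each map $s\mapsto G_k(s)$ has a surjective differential $\pi_k$ at $0$, and $\bigcap_k\ker\pi_k=0$.

Section~\ref{sec:local} provides maps $y_k(s)\in\ri G_k(s)$ and $\phi_k(s)\in\ri G_k(s)^\diamond$, which depend on $s$ only through $G_k(s)$.
For $i\le j$ put
\[
D_{ij}(s,s')=\phi_j(s)\big(y_i(s')\big).
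\]
This function is nonnegative and vanishes for $s=s'$.
So the diagonal lies in the kernel of its Hessian at the origin, and the Hessian of $D_{ij}(0,\cdot)$ is the symmetric form
\[
H_{ij}(\sigma,\tau)=-\partial_\sigma\phi_j(\partial_\tau y_i).
\]
Its kernel contains $\ker\pi_i$ and $\ker\pi_j$.
Let $W_{ij}\subset T^*$ be the range of $H_{ij}$.
Lemma~\ref{lem:model}(ii) and Proposition~\ref{prop:clean} give
\begin{equation}\label{eq:ranks}
W_{kk}=(\ker\pi_k)^\perp,\qquad\dim W_{kk}=m,\qquad\dim W_{k,k+1}=m-a_k.
\end{equation}

\begin{lemma}\label{lem:commute}
For $i\le k\le j$ we have $W_{ij}=W_{ik}\cap W_{kj}$.
\end{lemma}
\begin{proof}
The elements of $G_k^\diamond$ vanish at $y_i(0)$, so they kill $\partial_\tau y_i$.
By Lemma~\ref{lem:model}(iv), $\partial_\tau y_i\in\partial_{\tau'}y_k+\spn{G_k}$ for some $\tau'\in T$.
Dually, $\partial_\sigma\phi_j$ and $\partial_\sigma\phi_k$ vanish on $\spn{G_k}$.
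Hence
\[
H_{ij}(\cdot,\tau)=H_{kj}(\cdot,\tau'),\qquad H_{ik}(\cdot,\tau)=H_{kk}(\cdot,\tau').
\]
So all four symmetric forms descend to $T/\ker\pi_k$.
With $H_{kk}$ as inner product, the other three become self-adjoint operators satisfying $H_{ij}=H_{kj}H_{ik}$.
Two self-adjoint operators with self-adjoint product commute.
They are thus simultaneously diagonalizable, and the range of their product is the intersection of their ranges.
\end{proof}

\begin{lemma}[Adapted basis]\label{lem:basis}
There are a basis $(w_\alpha)$ of $T^*$ and indices $i_\alpha\le j_\alpha$ such that $w_\alpha\in W_{i_\alpha j_\alpha}$, and each $k\in\{1,\dots,\ell\}$ lies in exactly $m$ of the intervals $[i_\alpha,j_\alpha]$.
\end{lemma}
\begin{proof}
Gabriel's theorem in type $A$~\cite{Gab,CdS} states that a finite zigzag of finite-dimensional vector spaces is a direct sum of zigzags that are one-dimensional on an interval, with isomorphisms as maps, and zero elsewhere.
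Apply it to the inclusions
\[
W_{11}\supset W_{12}\subset W_{22}\supset W_{23}\subset\dots\subset W_{\ell\ell}.
\]
Since the maps are inclusions, each summand is spanned by one vector $w_\alpha\in T^*$, and its interval runs from some $W_{i_\alpha i_\alpha}$ to some $W_{j_\alpha j_\alpha}$.
By Lemma~\ref{lem:commute}, $w_\alpha\in W_{i_\alpha j_\alpha}$.
The $w_\alpha$ with $i_\alpha\le k\le j_\alpha$ form a basis of $W_{kk}$, so there are $m$ of them.
Together the $w_\alpha$ span $\sum_kW_{kk}=T^*$.
By~\eqref{eq:ranks}, their number is $\ell m-\sum_{k<\ell}(m-a_k)=\dim T$.
\end{proof}

\subsection{The growth theorem}

\begin{proposition}[Lower bound]\label{prop:lower}
For each $p\in\Omega$ we have $\Vol B(p,R)\gtrsim R^{\ell-1}e^{mR}$ for $R\ge1$.
\end{proposition}
\begin{proof}
Put $y_{\ell+1}=p$.
By Lemma~\ref{lem:model}(ii), $\phi_j(0)(y_{j+1}(0))>0$ for $j\le\ell$.
Write $w_\alpha=H_{i_\alpha j_\alpha}(\cdot,\tau_\alpha)$, and let $f_\alpha(s,s')$ be the derivative of $D_{i_\alpha j_\alpha}(s,\cdot)$ at $s'$ in the direction $\tau_\alpha$.
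The differential of $f_\alpha(0,\cdot)$ at $0$ is $w_\alpha$.
So we can choose a small closed ball $U\subset T$ around $0$ such that, on $U\times U$:
\begin{itemize}
\item $\phi_j(s)(y_{j+1}(s'))\gtrsim1$ for all $j\le\ell$;
\item $(s,s')\mapsto(s,(f_\alpha(s,s'))_\alpha)$ is injective, with Jacobian bounded away from zero;
\item $f_\alpha^2\lesssim D_{i_\alpha j_\alpha}$, by Lemma~\ref{lem:gla}.
\end{itemize}

For an integer $r\ge1$, let $\Delta$ be the set of sequences $1=\delta_1\ge\dots\ge\delta_{\ell+1}=2^{-r}$ of integer powers of $2$.
Then $|\Delta|\asymp r^{\ell-1}$.
Define
\[
x(s,\delta)=\sum_{i=1}^{\ell+1}\delta_i\,y_i(s),\qquad(s,\delta)\in U\times\Delta.
\]
Let $\mu$ be the measure on $\Omega$ obtained by pushing forward the product of Lebesgue measure and counting measure.
Its mass is $\asymp r^{\ell-1}$.
Since $2^{-r}p\preceq x(s,\delta)\preceq cp$ for a constant $c$, it is supported within distance $r\log2+\log c$ of $p$.

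We claim that every $d_H$-ball of radius $1$ has $\mu$-measure $\lesssim2^{-mr/2}$.
Fix $x=x(s,\delta)$ in such a ball, and let $x'=x(s',\delta')$ lie in the same ball.
The last coordinates of $x$ and $x'$ are in $[1,\ell+1]$, so $x\approx_\lambda x'$ with $\lambda=e^2(\ell+1)$.
As $\phi_j(s)$ kills $y_1(s),\dots,y_j(s)$, we obtain
\[
\sum_{i=1}^{\ell+1}\delta_i'\,\phi_j(s)\big(y_i(s')\big)=\phi_j(s)(x')\le\lambda\,\phi_j(s)(x)\lesssim\delta_{j+1}.
\]
All terms on the left are nonnegative.
The term $i=j+1$ gives $\delta'_{j+1}\lesssim\delta_{j+1}$, and the reverse inequality holds by symmetry.
So only boundedly many $\delta'$ occur.
The terms $i\le j$ then give $D_{ij}(s,s')\lesssim\delta_{j+1}/\delta_i$, whence
\[
|f_\alpha(s,s')|\lesssim(\delta_{j_\alpha+1}/\delta_{i_\alpha})^{1/2}.
\]
By Lemma~\ref{lem:basis}, these inequalities confine $s'$ to a set of Lebesgue measure
\[
\lesssim\prod_\alpha\ \prod_{k=i_\alpha}^{j_\alpha}\Big(\frac{\delta_{k+1}}{\delta_k}\Big)^{1/2}
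=\prod_{k=1}^{\ell}\Big(\frac{\delta_{k+1}}{\delta_k}\Big)^{m/2}=2^{-mr/2}.
\]
This proves the claim.

A maximal $1$-separated subset of the support of $\mu$ therefore has $\gtrsim r^{\ell-1}2^{mr/2}$ points.
The $d_H$-balls of radius $1/3$ around them are disjoint, and lie in $B(p,R)$ when $2R\ge r\log2+\log c+1$.
Proposition~\ref{prop:bdd} gives the result for large $R$, and it also covers bounded $R\geq1$.
\end{proof}

We arrive at the main theorem.

\begin{theorem}[Volume growth of tame Hilbert geometries]\label{thm:main}
Let $\Omega\subset\bbR^d$ be an open bounded convex domain, definable in an o-minimal expansion of the real field, and let $m$ and $\ell$ be as in Definition~\ref{def:ml}.
For every $p\in\Omega$ there are constants $c_1,c_2>0$, with $c_2$ independent of $p$, such that
\[
c_1R^{\ell-1}e^{mR}\le\Vol B(p,R)\le c_2R^{\ell-1}e^{mR}\qquad(R\ge1).
\]
In particular, the volume entropy exists and equals the dimension of the set of faces.
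\end{theorem}
\begin{proof}
For $m\ge1$, combine Propositions~\ref{prop:upper} and~\ref{prop:lower}.
For $m=0$ we have $\ell=d+1$.
Proposition~\ref{prop:upper} still applies, and the bound $\Vol B(p,R)\gtrsim R^d$ holds in every Hilbert geometry~\cite{Vas}.
\end{proof}

By Proposition~\ref{prop:bdd}, the number of unit balls needed to cover $B(p,R)$ has the same order.

\section{Volume growth of the Variance-Precision Model}\label{sec:bicone}

\begin{corollary}[Size of the extended Gaussian family]\label{cor:vpm}
For $n\ge2$, the bicone $\VPM(n)$ has $m=\lfloor n^2/3\rfloor$, with $\ell=1$ if $3$ divides $n$ and $\ell=2$ otherwise.
As $\eps\to0$, the least number of unit $d_{H,\eps}$-balls covering all centered extended Gaussians is
\[
\asymp\ \eps^{-\lfloor n^2/3\rfloor/2}\,\big(\log(1/\eps)\big)^{\ell-1}.
\]
\end{corollary}
\begin{proof}
The faces of a spectrahedron correspond to the kernels of its matrix pencil~\cite{RG}.
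So the nonempty proper faces of the bicone are the sets
\[
\{0\preceq X\preceq I:\ X|_{U_0}=0,\ X|_{U_1}=I\},
\]
where $U_0\perp U_1$ are subspaces, not both zero.
Put $a=\dim U_0$, $b=\dim U_1$ and $c=n-a-b$.
The faces of type $(a,b,c)$ form one $O(n)$-orbit, of dimension $ab+bc+ca$.
This is largest exactly when $a,b,c$ differ by at most one, and then equals $\lfloor n^2/3\rfloor$.

The number $c$ increases strictly along a chain.
On the maximizing types it takes one value if $3$ divides $n$, and two values otherwise.
This bounds $\ell$ from above.
For $n=3k+1$ there is a chain of types $(k+1,k,k)$ and $(k,k,k+1)$.
For $n=3k+2$ there is one of types $(k+1,k+1,k)$ and $(k+1,k,k+1)$.
Almost every rotation of such a chain avoids a given negligible set, so $\ell=2$ in these cases.

The map $X\mapsto(X+\eps I)/(1+2\eps)$ turns $d_{H,\eps}$ into $d_H$.
It sends the closed bicone onto $\{\eta I\preceq X\preceq(1-\eta)I\}$, where $\eta=\eps/(1+2\eps)$.
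By the distance formula of~\cite{KN1},
\[
d_H(X,I/2)=\log\frac{\max(\lambda_{\max}(X),\,1-\lambda_{\min}(X))}{\min(\lambda_{\min}(X),\,1-\lambda_{\max}(X))}.
\]
So this set is $B(I/2,R)$ with $e^{2R}=(1+\eps)/\eps$, and Theorem~\ref{thm:main} applies.
\end{proof}

The growth thus comes from Gaussians with both kinds of degeneracy: about a third of the directions have zero variance, and another third have zero precision.
The extreme points alone, or the faces with one kind of degeneracy, only account for $\lfloor n^2/4\rfloor$ dimensions.

\section{Discussion and perspectives}\label{sec:disc}

Theorem~\ref{thm:main} reduces volume growth to a dimension count.
Table~\ref{tab} compares the bicone with other matrix domains used in information geometry.

\begin{table}[ht]\centering
\caption{Exponents in $\Vol B(p,R)\asymp R^{\ell-1}e^{mR}$, for $n\times n$ matrices with $n\ge2$.}\label{tab}
\begin{tabular}{lcl}
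Domain & $m$ & $\ell=2$ when (otherwise $\ell=1$)\\ \hline
Bicone $\VPM(n)$ & $\lfloor n^2/3\rfloor$ & $n\not\equiv0\pmod3$\\
Real positive-definite, trace one & $\lfloor n^2/4\rfloor$ & $n$ is odd\\
Elliptope of correlation matrices, $n\ge8$ & $\lfloor n^2/4\rfloor$ & $n$ is odd\\
Siegel--Klein disk~\cite{Nie} & $\lfloor n(2n+1)/3\rfloor$ & $n\equiv2\pmod3$\\ \hline
\end{tabular}
\end{table}

In the second and third rows, faces correspond to ranges of matrices, and the $k$-dimensional subspaces form a manifold of dimension $k(n-k)$.
In the second row, which is the classical symmetric space, every nonzero subspace is a range.
For the elliptope let $k=\lfloor n/2\rfloor$, so that $n\le k(k+1)/2$.
Choose an $n\times k$ matrix $Y$ of rank $k$ whose rows are unit vectors with linearly independent tensor squares.
For $Y'$ near $Y$, the map $Q\mapsto\operatorname{diag}(Y'QY'^\top)$ is onto $\bbR^n$.
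So for any small vector $v$, some $Q\succ0$ makes $Y'QY'^\top+vv^\top$ a correlation matrix.
Thus an open set of flags of dimensions $(k,k+1)$ is realized by chains of faces.

The Siegel--Klein disk is the operator-norm ball of complex symmetric matrices.
Its faces correspond to the symmetric partial isometries~\cite{Loos}, with smaller faces given by their extensions.
Those of rank $k$ form the orbit $U(n)/(O(k)\times U(n-k))$, of dimension $k(4n+1-3k)/2$.
Maximizing over $k$ gives the last row.

The theorem also has a consequence for computational geometry.
Let $N(\eps)$ be the least number of maximal flags of a polytope within Hausdorff distance $\eps$ of $\bO$.
By~\cite[Theorem 1]{VW}, the lower and upper limits of $2\log N(\eps)/\log(1/\eps)$ are the lower and upper volume entropies.

\begin{corollary}[Optimal polytope approximation]
Every tame convex body satisfies $N(\eps)=\eps^{-m/2+o(1)}$.
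\end{corollary}

This replaces the worst-case exponent $(d-1)/2$ by the exact exponent of each body.

We have not determined a leading coefficient in~\eqref{eq:main}.
It is given by the number of flags for polytopes~\cite{VW}, and by the centro-projective area for smooth domains~\cite{BBV}.
The proof of Proposition~\ref{prop:lower} suggests a common generalization, as an integral over the manifold of generic chains.

\end{document}
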